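\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{float,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Quantum Query Complexity of Unbiased Estimation:\\ Geometric Debiasing Is Universal}
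\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to obtain an unbiased quantum estimator is to run biased ones independently at a geometrically distributed accuracy level. Li and Liu showed that this works when error $\delta$ costs $\delta^{-p}$ queries with $p<2$. We ask whether some other construction can do better, and prove that none can. Every real-valued unbiased quantum estimator is matched by a geometric debiasing, on every input and within absolute constant factors in variance and expected cost. Consequently, for every problem and every prior, unbiased estimation with variance $\epsilon^2$ costs
$\Theta\big((\epsilon^{-1}\int_0^\epsilon\sqrt{Q(\delta)}\dd\delta)^2\big)$
queries, where $Q(\delta)$ is the cost of root-mean-square error $\delta$ when bias is allowed. This formula is false for classical algorithms. The proof rests on a variable-time amplification scheme that needs only a first moment of the running time and loses no logarithm. As applications, we give a necessary and sufficient condition for unbiased quantum multilevel Monte Carlo, and we show that a heavy-tailed mean has an unbiased quantum estimator of bounded variance and expected cost exactly when the tail index exceeds $4/3$.
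\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Quantum mean estimation improves quadratically on Monte Carlo sampling \cite{BHMT,Heinrich,Montanaro,Hamoudi,KO}. Quantum-accelerated multilevel Monte Carlo (QA-MLMC) carries the improvement over to quantities defined through a limit of discretizations \cite{An}. These algorithms return biased answers, which is a drawback whenever the answers are averaged or fed into an iterative method.

Several works therefore remove or reduce the bias. Special constructions are available for phases, amplitudes and means \cite{vACGN,CH,AGK}. The general tool is the randomized telescoping sum of McLeish \cite{McLeish} and Rhee and Glynn \cite{RG}. Sidford and Zhang applied it to quantum mean estimation \cite{SZ}, and Luo et al.\ to heavy-tailed means \cite{Luo}.

In their work on Gibbs expectations, Li and Liu state this tool as a general transformation of algorithms \cite[Theorem~4]{LL}. Take estimators $\cA_0,\cA_1,\dots$ of increasing accuracy, draw $J\ge1$ with $\PP[J=j]=2^{-j}$, and combine the outputs of three \emph{independent} runs into
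\begin{equation}\label{eq:geom}
A_0+2^J\,(A_J-A_{J-1}).
\end{equation}
If error $\delta$ costs $\widetilde{\mathcal O}(\delta^{-p})$ with $p<2$, then \eqref{eq:geom} is unbiased with variance $\epsilon^2$ at expected cost $\widetilde{\mathcal O}(\epsilon^{-p})$. For QA-MLMC with bias, variance and cost exponents $\alpha,\beta,\gamma$, the hypothesis becomes $\beta+2\alpha>2\gamma$ \cite[Theorem~5]{LL}.

\paragraph{\textbf{\textsf{Main Task}}}
We study the converse of this transformation.
\begin{center}
\emph{Can every unbiased quantum estimator be replaced by one of the form \eqref{eq:geom}?}
\end{center}
For classical algorithms the answer is no. One toss of a coin is an unbiased estimator of its probability of heads. Error $\delta$, however, needs order $\delta^{-2}$ tosses, and at this rate \eqref{eq:geom} has infinite variance or infinite cost. A quantum algorithm is free to use couplings, interference and adaptive stopping, all of which \eqref{eq:geom} ignores, so one might expect a negative answer again. We show that the answer is yes.

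\paragraph{\textbf{\textsf{Contributions}}}
Throughout, the target is a real number and cost means the expected number of queries.

\begin{itemize}
\item \textbf{Universality of geometric debiasing}
\begin{theorem*}[Informal version of Theorem~\ref{thm:universal}]
Every unbiased quantum estimator can be converted into one of the form \eqref{eq:geom}. On each input, the variance and the cost grow by at most an absolute constant factor.
\end{theorem*}

\item \textbf{A formula for the cost of unbiasedness}

For a prior $\mu$ on the inputs, let $Q_\mu(\delta)$ be the least cost of mean-squared error $\delta^2$. Let $U_\mu(\delta)$ be the same quantity for unbiased estimators.
\begin{theorem*}[Informal version of Theorems~\ref{thm:average} and~\ref{thm:worst}]
For every problem, every prior and every $\epsilon>0$,
\[
U_\mu(\epsilon)\asymp\left(\frac1\epsilon\int_0^\epsilon\sqrt{Q_\mu(\delta)}\dd\delta\right)^2
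\]
with absolute constants. On a totally bounded set of inputs, the worst-case cost is of the order of the supremum of this expression over priors.
\end{theorem*}
It follows that unbiasedness costs only a constant factor if and only if $Q_\mu$ satisfies a growth condition with some exponent $p<2$ (Corollary~\ref{cor:free}).

\item \textbf{An exact criterion for unbiased QA-MLMC}
\begin{theorem*}[Informal version of Theorem~\ref{thm:mlmc}]
Suppose that the $\ell$-th level difference has mean at most $b_\ell$ in absolute value, second moment at most $\sigma_\ell^2$, and cost $c_\ell$. These bounds guarantee an unbiased estimator of bounded variance and cost if and only if $\sum_\ell\sqrt{b_\ell\sigma_\ell c_\ell}<\infty$.
\end{theorem*}
Thus the condition $\beta+2\alpha>2\gamma$ cannot be relaxed, even to equality. At the boundary there are problems for which unbiasedness costs a factor $\Theta(\log^2\epsilon^{-1})$. There are also problems of complexity $o(\epsilon^{-2})$ for which it is unattainable.

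\item \textbf{An exact criterion for heavy tails}
\begin{theorem*}[Informal version of Theorem~\ref{thm:heavy}]
Given a quantum sampler for a variable with $\PP[|X|>t]\le H(t)$, the mean has an unbiased estimator of bounded variance and cost if and only if $\int_0^\infty H(t)^{3/4}\dd t<\infty$.
\end{theorem*}
\end{itemize}

\begin{table}[H]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Setting} & \textbf{Conclusion on unbiased estimation}\\
\midrule
\cite{RG,Vihola,Kahale} & classical, given approximations & analysis and tuning of telescoping estimators\\
\cite{SZ} & quantum, $p=1$ & upper bound\\
\cite{LL} & any algorithm with $p<2$ & upper bound\\
\cite{Luo} & quantum, heavy-tailed means & bounds for an error moment of order below $2$\\
\midrule
Theorem~\ref{thm:average} & quantum, every problem and prior & matching bounds over all estimators\\
\bottomrule
\end{tabular}
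\caption{Results on removing bias by randomization.}
\end{table}

\begin{remark}[Comparison with the averaging argument]
Averaging copies of an unbiased estimator gives $Q_\mu(\delta)=\mathcal O(\delta^{-2})$. This elementary observation excludes $p>2$. Together with \cite{LL} and the rates of \cite{BSW}, it also settles existence for every tail index other than $4/3$. It gives no information at $p=2$, where the classical coin lies, and it cannot yield an integral criterion. The upper bound in Theorem~\ref{thm:average} is the square-root allocation familiar from \cite{RG}. The new part is Theorem~\ref{thm:universal} and the lower bounds that follow from it.
\end{remark}

\paragraph{\textbf{\textsf{Techniques}}}
We must accelerate an estimator whose running time has a finite mean and is otherwise arbitrary. Random running times are a known obstacle to accelerating randomized multilevel methods \cite{SWB}. Variable-time amplitude amplification and estimation \cite{Ambainis,CGJ,HM} use the root-mean-square running time and lose logarithms of the maximal running time. Both quantities may be infinite here. We use three devices.
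\begin{itemize}
\item \textbf{Single Grover steps with an uncorrected gain} (Section~\ref{sec:amp})\\
One step multiplies the probability of the unfinished runs by almost $9$, and the work done so far by only $3$. Nesting such steps is an idea from quantum search \cite{HMW,AKV}. We never estimate the true gain. We treat it as $9$ and show that the resulting errors are summable.
\item \textbf{Cutting at the second-longest run} (Lemma~\ref{lem:cuts})\\
Each step is placed at the second-largest running time in a batch of trial runs. This requires no knowledge of the distribution of the running time.
\item \textbf{Summing over all accuracies at once} (Section~\ref{sec:analysis})\\
The cost and error at a single accuracy can be irregular. We bound only their weighted sums, by charging each possible running time separately.
\end{itemize}
The worst-case formula has the same shape as the rate--distortion form of the majorizing measure theorem due to Jingbo Liu \cite{JLiu}, with queries in place of mutual information. We use no result from that theory.

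\paragraph{\textbf{\textsf{Open questions}}}
\begin{itemize}
\item \textbf{Vector-valued targets.} Applying Theorem~\ref{thm:universal} to each coordinate loses a factor of the dimension in cost. We do not know the optimal loss.
\item \textbf{Restricted access.} The proof uses inverse queries and long coherent runs. It would be interesting to find the right formula when either is unavailable.
\end{itemize}

\paragraph{\textbf{\textsf{Structure}}}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:universal} proves universality, and Section~\ref{sec:formula} derives the complexity formulas. Section~\ref{sec:apps} treats QA-MLMC and heavy tails. Section~\ref{sec:summary} discusses the scope of the results. Appendix~A proves two mean estimation lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $C$ and $c$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The constants are absolute, except in the asymptotic rates of Section~\ref{sec:apps}, where they depend on the stated parameters.
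\item $\E[Y;A]$ means $\E[Y\one_A]$, and $\|\cdot\|$ is the Hilbert space norm or the operator norm.
\item The infimum of the empty set is $\infty$.
\end{itemize}

\subsection{Oracles and Estimators}

An \emph{estimation problem} consists of a set $\cX$ of inputs, a unitary oracle $O_x$ on a fixed separable Hilbert space for each $x\in\cX$, and a target $F:\cX\to\mathbb R$. A \emph{query} applies $I\oplus O_x\oplus O_x^\dagger$, so controlled and inverse calls are allowed. Several oracles are merged by a direct sum. For a Gibbs expectation, $x$ is a pair $(f,\varphi)$, the oracle evaluates $\nabla f$ and $\varphi$ to a requested precision, and $F(x)=\E_\pi[\varphi]$ with $\pi\propto e^{-f}$.

\begin{definition}[Estimator]
An estimator $\cA$ alternates queries with input-independent quantum operations. These may include measurements with countably many outcomes and may depend on earlier outcomes. It halts after a random number $\tau\ge1$ of queries and returns a real number $Z$. We put $\tau=\infty$ and $Z=0$ if it does not halt. Its cost and mean-squared error on input $x$ are
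\[
\T(\cA,x)=\E_x[\tau],\qquad \M(\cA,x)=\E_x\big[(Z-F(x))^2\big].
\]
It is \emph{unbiased at $x$} if $\E_x[Z]=F(x)$.
\end{definition}

By deferring measurements, the first $t$ queries of an estimator are implemented by a unitary $V_t$ that makes $t$ queries. The state $V_t|0\rangle$ records whether the run has halted and, if so, its output. The component that has not halted has squared norm $\PP_x[\tau>t]$, and the run can be resumed from it.

We use the hybrid argument of \cite{BBBV} in the following form. For an algorithm that makes at most $N$ queries, the laws of the outcome on inputs $x$ and $y$ differ in total variation by at most
\begin{equation}\label{eq:hybrid}
N\,\|O_x-O_y\|.
\end{equation}

\begin{definition}[Complexities]
A \emph{prior} is a probability measure $\mu$ on $\cX$ for which $F$ and the matrix entries of $O_x$ are measurable. Set
\[
Q_\mu(\delta)=\inf\Big\{\int\T(\cA,x)\dd\mu(x)\ :\ \int\M(\cA,x)\dd\mu(x)\le\delta^2\Big\}.
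\]
Define $U_\mu(\delta)$ by restricting the infimum to estimators that are unbiased $\mu$-almost everywhere. The worst-case versions $Q(\delta)$ and $U(\delta)$ use $\sup_x$ in place of both integrals, and $U$ requires unbiasedness at every input.
\end{definition}

All four functions are nonincreasing and take values in $[1,\infty]$. Also $Q_\mu\le Q$ and $U_\mu\le U$. Averaging $k$ independent runs gives $U(\epsilon/\sqrt k)\le kU(\epsilon)$, and likewise for $U_\mu$. In particular, whether $U(\epsilon)$ is finite does not depend on $\epsilon$.

\subsection{Quantum Mean Estimation}

Let $V$ be a unitary such that measuring $V|0\rangle$ gives a real random variable $Y$ with countable range. A \emph{call} is a controlled use of $V$ or $V^\dagger$. The following lemmas are mean-square versions of the estimators of \cite{Hamoudi} and \cite{KO}. They are proved in Appendix~A.

\begin{lemma}[Unknown scale]\label{lem:qme}
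For every integer $n\ge2$ there is a procedure that makes at most $Cn\log^3n$ calls, uses no information about the law of $Y$, and returns $\hat y$ with
$\E[(\hat y-\E Y)^2]\le Cn^{-2}\,\E[Y^2]$.
\end{lemma}

\begin{lemma}[Known scale]\label{lem:known}
Suppose that $|\E Y|\le b$ and $\E[Y^2]\le\sigma^2$ for known $0<b\le\sigma$. For $0<\delta<b$, mean-squared error $\delta^2$ is attainable with at most $C(\sigma/\delta)\log(2b/\delta)$ calls. For $\delta\ge b$ no call is needed.
\end{lemma}

\section{Universality of Geometric Debiasing}\label{sec:universal}

\subsection{The Construction and Its Converse}

We first record the guarantee of \eqref{eq:geom} for an arbitrary sequence of estimators. This is the calculation of \cite{SZ,LL} without a fixed accuracy schedule.

\begin{proposition}\label{prop:geom}
Let $\widetilde\cA$ be the estimator \eqref{eq:geom}. At every input for which the two series below converge, $\widetilde\cA$ is unbiased and
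\[
\T(\widetilde\cA,x)=\frac32\sum_{j\ge0}2^{-j}\,\T(\cA_j,x),\qquad
\M(\widetilde\cA,x)\le6\sum_{j\ge0}2^{j}\,\M(\cA_j,x).
\]
\end{proposition}

\begin{proof}
Write $T_j$ and $M_j$ for the costs and errors at $x$. The cost is $T_0+\sum_{j\ge1}2^{-j}(T_j+T_{j-1})$. Since $\sum_j\sqrt{M_j}<\infty$, the sum $\sum_j\E|A_j-A_{j-1}|$ is finite, and the mean telescopes to $\lim_j\E A_j=F(x)$. By independence, the variance is at most $M_0+\sum_{j\ge1}2^{j+1}(M_j+M_{j-1})$.
\end{proof}

The main theorem reverses this proposition.

\begin{theorem}[Universality]\label{thm:universal}
For every estimator $\cE$ there are estimators $\cA_0,\cA_1,\dots$, depending only on $\cE$, with the following property. At every input $x$ where $\cE$ is unbiased and has finite cost and variance,
\[
\sum_{j\ge0}2^{-j}\,\T(\cA_j,x)\le C\,\T(\cE,x),\qquad
\sum_{j\ge0}2^{j}\,\M(\cA_j,x)\le C\,\M(\cE,x).
\]
Hence \eqref{eq:geom} is unbiased at every such input, with cost at most $C\,\T(\cE,x)$ and variance at most $C\,\M(\cE,x)$.
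\end{theorem}

The average of $2^j$ runs of $\cE$ makes each \emph{term} of these series bounded. The content of the theorem is that a quantum algorithm can make them summable. The rest of this section is devoted to the proof.

\subsection{Amplification of Unfinished Runs}\label{sec:amp}

Let $\mathcal D$ be an estimator with running time $\tau$ and output $Z$, and let $t\ge1$. We define a new estimator $\mathrm{Amp}(\mathcal D,t)$. It prepares $V_t|0\rangle$, applies one Grover iteration for the subspace of unfinished runs, and measures whether the run has halted. This takes $3t$ queries. If the run has halted, it returns $0$. Otherwise it resumes $\mathcal D$ and returns its output.

Put $s=\PP[\tau>t]=\sin^2\theta$. The Grover iteration multiplies the unfinished component by $\sin3\theta/\sin\theta=3-4s$, up to sign, and does not change its direction. The running time $\tau'$ and output $Z'$ of $\mathrm{Amp}(\mathcal D,t)$ therefore satisfy
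\begin{equation}\label{eq:amp}
\PP[\tau'=u+2t,\ Z'=z]=(3-4s)^2\,\PP[\tau=u,\ Z=z]\qquad(u>t).
\end{equation}
With the remaining probability, $\tau'=3t$ and $Z'=0$.

Algorithm~\ref{alg:main} applies this operation repeatedly. Its parameters are
\[
m_r=\lceil2(5/2)^r\rceil,\qquad n_r=\lceil2(7/2)^r\rceil\qquad(r\ge0).
\]
The two bases are chosen so that
\begin{equation}\label{eq:bases}
\tfrac52\cdot\tfrac72<9,\qquad\left(\tfrac72\right)^2>9,\qquad\left(\tfrac52\right)^{5/2}>9.
\end{equation}
These inequalities control the cost, the estimation error and the error from the uncorrected gain, respectively.

\begin{algorithm}[H]
\caption{\texttt{$\cB_j$: Accelerated Estimator with $j$ Amplifications}}\label{alg:main}
\textbf{Input}: an estimator $\cE$ and an integer $j\ge0$\\
\textbf{Output}: an estimate of the mean output of $\cE$
\begin{algorithmic}[1]
\STATE Run $\cE$ once and call the result $z_0$. Let $\cE_0$ be $\cE$ with $z_0$ subtracted from its output.
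\FOR{$i=0,\dots,j$, with $r=j-i$}
\STATE Run $m_r$ independent copies of $\cE_i$ in rounds, giving one query per round to each unfinished copy. Stop as soon as at most one copy is unfinished. Let $L_i$ be the number of rounds.
\STATE Let $Y_i$ be the output of a fresh run of $\cE_i$ if it halts within $L_i$ queries, and $0$ otherwise. Estimate $y_i=\E Y_i$ by Lemma~\ref{lem:qme} with $n=n_r$, obtaining $\hat y_i$.
\STATE If $i<j$, set $\cE_{i+1}=\mathrm{Amp}(\cE_i,L_i)$.
\ENDFOR
\STATE \textbf{Return} $\widehat F_j=z_0+\sum_{i=0}^j9^{-i}\hat y_i$.
\end{algorithmic}
\end{algorithm}

The estimator $\cE_i$ is specified by the classical data $z_0,L_0,\dots,L_{i-1}$, and $y_i$ is a mean conditional on these data and on $L_i$. Note that $L_i$ is the second-largest of $m_r$ independent running times of $\cE_i$.

Fix an input $x$ as in Theorem~\ref{thm:universal}. From now on $(\tau,Z)$ denotes a generic run of $\cE$ on $x$, and
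\[
S(u)=\PP[\tau\ge u],\qquad\eta_i(u)=9^iS(u).
\]
Sums over $u$ range over the positive integers with $S(u)>0$. Thus $\sum_uS(u)=\E\tau$.

We translate the cut times $L_i$ back to the clock of $\cE$. Put $L_{-1}=t_{-1}=0$ and $G_0=1$, and define
\begin{equation}\label{eq:clock}
t_i=t_{i-1}+L_i-3L_{i-1},\qquad s_i=G_i\,S(t_i+1),\qquad G_{i+1}=(3-4s_i)^2G_i,\qquad\rho_i=9^{-i}G_i.
\end{equation}
Here $G_i$ is the true gain after $i$ amplifications, and $\rho_i$ is its ratio to the gain that the algorithm assumes. These variables are random, and their law depends on $j$ but not on $z_0$.

\begin{lemma}\label{lem:cuts}
Let $0\le i\le j$ and $r=j-i$. Given the earlier stages, the running time $\tau_i$ and output $Z_i$ of $\cE_i$ satisfy
\begin{equation}\label{eq:law}
\PP[\tau_i=3L_{i-1}+u-t_{i-1},\ Z_i=z]=G_i\,\PP[\tau=u,\ Z-z_0=z]\qquad(u>t_{i-1}).
\end{equation}
With the remaining probability, $\tau_i=3L_{i-1}$ and $Z_i=0$. Moreover $t_i\ge t_{i-1}$, and the following hold.
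\begin{itemize}
\item[(a)] $\rho_i\le1$, and $\rho_i\,\eta_i(u)\le1$ for every $u>t_{i-1}$.
\item[(b)] $\PP[t_{i-1}<u\le t_i]\le\min\{1,\ m_r^2\,\eta_i(u)^2\}$ for every $u\ge1$.
\item[(c)] $\E[s_i^{5/2}]\le24\,m_r^{-5/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The description of the law is trivial for $i=0$. Assume it for $i$. Every copy runs for at least $3L_{i-1}$ rounds, so $t_i\ge t_{i-1}$. By \eqref{eq:clock}, $3L_{i-1}+u-t_{i-1}=L_i+u-t_i$. The event $\tau_i>L_i$ thus corresponds to $u>t_i$, and it has probability $s_i$. Applying \eqref{eq:amp} with $t=L_i$ multiplies the probability of each such $u$ by $(3-4s_i)^2$ and changes its running time to $3L_i+u-t_i$. This is the description for $i+1$.

(a) We have $(3-4s)^2\le9$ on $[0,1]$, so $\rho_i\le1$. For $u>t_{i-1}$, \eqref{eq:law} shows that $\rho_i\eta_i(u)=G_iS(u)$ is a probability.

(b) Condition on the earlier stages, and suppose that $u>t_{i-1}$. The event $t_i\ge u$ requires two of the $m_r$ copies to have running time at least $3L_{i-1}+u-t_{i-1}$. Each copy does so with probability $G_iS(u)\le\eta_i(u)$. Take a union bound over pairs.

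(c) Condition on the earlier stages again. Represent each running time as $\min\{t:\PP[\tau_i>t]\le\zeta\}$ with $\zeta$ uniform on $(0,1)$. This is a nonincreasing function of $\zeta$, so $s_i\le\zeta_{(2)}$, the second-smallest of $m_r$ independent uniform variables. Finally,
\[
\E[\zeta_{(2)}^3]=\frac{24}{(m_r+1)(m_r+2)(m_r+3)},
\]
and Jensen's inequality gives the claim.
\end{proof}

\subsection{Cost and Error Analysis}\label{sec:analysis}

\begin{proposition}[Cost]\label{prop:cost}
$\sum_{j\ge0}9^{-j}\,\T(\cB_j,x)\le C\,\E\tau$.
\end{proposition}

\begin{proof}
Stage $i$ makes at most $(m_r+Cn_r\log^3n_r)L_i\le C(r+1)^3(7/2)^rL_i$ queries, where $r=j-i$. By \eqref{eq:clock}, $L_i=\sum_{l\le i}3^{i-l}(t_l-t_{l-1})$. Since $3<7/2$, exchanging the sums over $i$ and $l$ shows that all stages together make at most
\[
C\sum_{l=0}^j(j-l+1)^3(7/2)^{j-l}\,(t_l-t_{l-1})
\]
queries. Lemma~\ref{lem:cuts}(b) gives
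\[
\E[t_l-t_{l-1}]\le\sum_u\min\big\{1,\ (9^lm_{j-l}S(u))^2\big\}.
\]
For every $v>0$,
\[
\sum_{l\ge0}9^{-l}\min\{1,(9^lv)^2\}=v\sum_{l\ge0}\min\{(9^lv)^{-1},\,9^lv\}\le Cv.
\]
Now write $j=l+r$ and sum over $l$ first, with $v=m_rS(u)$. Including the initial run of $\cE$, we obtain
\[
\sum_{j\ge0}9^{-j}\,\T(\cB_j,x)\le\frac98\,\E\tau+C\sum_{r\ge0}(r+1)^3\Big(\frac7{18}\Big)^rm_r\sum_uS(u).
\]
The series in $r$ converges by the first inequality of \eqref{eq:bases}.
\end{proof}

The square in Lemma~\ref{lem:cuts}(b) matters here. Cutting at the longest run would give a first power, and the sum over $l$ would be of order $v\log(1/v)$.

\begin{proposition}[Error]\label{prop:error}
$\sum_{j\ge0}9^{j}\,\M(\cB_j,x)\le C\Var(Z)$.
\end{proposition}

\begin{proof}
We condition on $z_0$ until the last step. Define the deterministic functions
\[
h(t)=\E[Z-z_0;\ \tau>t],\qquad w(u)=\E[(Z-z_0)^2;\ \tau=u].
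\]
Unbiasedness gives $h(0)=F(x)-z_0$.

\emph{Decomposition.} By \eqref{eq:law}, given $L_0,\dots,L_i$,
\begin{equation}\label{eq:yi}
y_i=G_i\big(h(t_{i-1})-h(t_i)\big),\qquad\E[Y_i^2]=G_i\sum_{t_{i-1}<u\le t_i}w(u).
\end{equation}
Summation by parts, with $\rho_0=1$, yields
\[
\sum_{i=0}^j9^{-i}y_i=h(0)-\sum_{i=0}^{j-1}(\rho_i-\rho_{i+1})h(t_i)-\rho_jh(t_j).
\]
Moreover $\rho_i-\rho_{i+1}=\rho_i(\frac83s_i-\frac{16}9s_i^2)$, which lies in $[0,3\rho_is_i]$. Put $\omega_i=3s_i$ for $i<j$ and $\omega_j=1$. Then
\begin{equation}\label{eq:decomp}
|\widehat F_j-F(x)|\le\sum_{i=0}^j(e_i+e_i'),\qquad e_i=9^{-i}|\hat y_i-y_i|,\qquad e_i'=\omega_i\rho_i|h(t_i)|.
\end{equation}

\emph{Estimation errors.} Let $r=j-i$. Lemma~\ref{lem:qme} and \eqref{eq:yi} give
\[
9^i\,\E[e_i^2]\le Cn_r^{-2}\sum_uw(u)\,\E\big[\rho_i;\ t_{i-1}<u\le t_i\big].
\]
On the indicated event, $\rho_i\le\min\{1,\eta_i(u)^{-1}\}$ by Lemma~\ref{lem:cuts}(a). Using also Lemma~\ref{lem:cuts}(b), we get
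\begin{equation}\label{eq:e}
9^i\,\E[e_i^2]\le Cn_r^{-2}\sum_uw(u)\min\big\{1,\ m_r^2\eta_i(u)^2,\ \eta_i(u)^{-1}\big\}.
\end{equation}

\emph{Gain and truncation errors.} We have
\[
\frac{\PP[\tau=u]}{\sqrt{S(u)}}=\frac{S(u)-S(u+1)}{\sqrt{S(u)}}\le2\big(\sqrt{S(u)}-\sqrt{S(u+1)}\big).
\]
The Cauchy--Schwarz inequality with weight $\sqrt{S(\tau)}$ therefore gives, for every $t\ge0$,
\[
h(t)^2\le2\sqrt{S(t+1)}\sum_{u>t}w(u)\sqrt{S(u)}.
\]
Take $t=t_i$ and multiply by $9^i\rho_i^2=\rho_iG_i$. Since $G_iS(t_i+1)=s_i$ and $G_iS(u)=\rho_i\eta_i(u)$,
\[
9^i\rho_i^2h(t_i)^2\le2\sqrt{s_i}\sum_{u>t_i}w(u)\,\rho_i\sqrt{\rho_i\eta_i(u)}
\le2\sqrt{s_i}\sum_uw(u)\min\big\{\eta_i(u)^{1/2},\ \eta_i(u)^{-1}\big\}.
\]
The last step uses both parts of Lemma~\ref{lem:cuts}(a), and the last sum is deterministic. For $i<j$, Lemma~\ref{lem:cuts}(c) gives $\E[\omega_i^2\sqrt{s_i}]\le Cm_r^{-5/2}$. The same bound holds for $i=j$, because $m_0=2$. Hence
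\begin{equation}\label{eq:eprime}
9^i\,\E[e_i'^2]\le Cm_r^{-5/2}\sum_uw(u)\min\big\{\eta_i(u)^{1/2},\ \eta_i(u)^{-1}\big\}.
\end{equation}

\emph{Summation.} For fixed $u$, the sequence $\eta_i(u)$ is geometric with ratio $9$. For fixed $u$ and $r$, the minimum in \eqref{eq:e} thus sums over $i\ge0$ to at most $C(1+\log m_r)\le C(r+1)$. The minimum in \eqref{eq:eprime} sums to at most $C$. By \eqref{eq:decomp} and Cauchy--Schwarz,
\[
(\widehat F_j-F(x))^2\le C\sum_{i=0}^j(j-i+1)^2(e_i^2+e_i'^2).
\]
Multiply by $9^j=9^r9^i$, take expectations, and sum over $i$ with $r$ fixed. This gives
\[
\sum_{j\ge0}9^j\,\E\big[(\widehat F_j-F(x))^2\mid z_0\big]
\le C\sum_{r\ge0}(r+1)^2\,9^r\Big(\frac{r+1}{n_r^2}+\frac1{m_r^{5/2}}\Big)\sum_uw(u).
\]
The series in $r$ converges by the last two inequalities of \eqref{eq:bases}. Since $z_0$ is an independent copy of $Z$, the mean of $\sum_uw(u)$ over $z_0$ is $2\Var(Z)$.
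\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Set $\cA_k=\cB_j$ when $9^j\le2^k<9^{j+1}$. Each $j$ is used at most four times, so Propositions~\ref{prop:cost} and~\ref{prop:error} give the two inequalities. The last assertion follows from Proposition~\ref{prop:geom}.
\end{proof}

\section{Query Complexity of Unbiased Estimation}\label{sec:formula}

We now express the cost of unbiased estimation through the cost of biased estimation. Define
\[
D_\mu(\epsilon)=\left(\frac1\epsilon\int_0^\epsilon\sqrt{Q_\mu(\delta)}\dd\delta\right)^2,
\]
and define $D(\epsilon)$ in the same way from the worst-case complexity $Q$.

\subsection{Average-case Complexity}

\begin{theorem}\label{thm:average}
For every estimation problem, prior $\mu$ and $\epsilon>0$,
\[
c\,D_\mu(\epsilon)\le U_\mu(\epsilon)\le C\,D_\mu(\epsilon),
\]
where infinite values are allowed. In the worst case, $U(\epsilon)\le C\,D(\epsilon)$.
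\end{theorem}

\begin{proof}
\emph{Lower bound.} Take an estimator that is unbiased $\mu$-almost everywhere, with average cost $T<\infty$ and average variance at most $\epsilon^2$. Let $T_j$ and $M_j$ be the average costs and errors of the estimators of Theorem~\ref{thm:universal}. Integrating that theorem over $x$ gives
\[
\sum_j2^{-j}T_j\le CT,\qquad\sum_j2^jM_j\le C\epsilon^2.
\]
For $\delta>0$, let $j(\delta)$ be the first index with $M_j\le\delta^2$. Then $Q_\mu(\delta)\le T_{j(\delta)}$. If $j(\delta)=j\ge1$, then $\delta<\sqrt{M_{j-1}}$. By Cauchy--Schwarz,
\[
\int_0^\epsilon\sqrt{Q_\mu(\delta)}\dd\delta\le\epsilon\sqrt{T_0}+\sum_{j\ge1}\sqrt{T_jM_{j-1}}\le C\epsilon\sqrt T.
\]

\emph{Upper bound.} Suppose that $D_\mu(\epsilon)<\infty$. Put $\delta_k=2^{-k}\epsilon$ and $q_k=Q_\mu(\delta_k)$. By monotonicity,
\[
\Sigma:=\sum_{k\ge0}\delta_k\sqrt{q_k}\le2\int_0^\epsilon\sqrt{Q_\mu(\delta)}\dd\delta.
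\]
Choose $\cA_k$ with average error at most $\delta_k^2$ and average cost at most $2q_k$. For $k\ge1$, let $\Delta_k$ be the difference between fresh runs of $\cA_k$ and $\cA_{k-1}$. Its average second moment is at most $10\delta_k^2$. Draw independent Bernoulli variables $I_k$ with means
\[
p_k=\min\Big\{1,\ \frac{\Sigma\,\delta_k}{\epsilon^2\sqrt{q_k}}\Big\},
\]
and return $A_0+\sum_{k\ge1}I_k\Delta_k/p_k$, computing only the terms with $I_k=1$. There are almost surely finitely many, since $\sum_kp_k<\infty$.

For almost every $x$, the sum $\sum_k\M(\cA_k,x)^{1/2}$ is finite. At such an input the means telescope absolutely to $F(x)$. The average variance and cost are at most
\[
\epsilon^2+10\sum_{k\ge1}\frac{\delta_k^2}{p_k}\le15\epsilon^2
\qquad\text{and}\qquad
2q_0+4\sum_{k\ge1}p_kq_k\le\frac{6\Sigma^2}{\epsilon^2}.
\]
Averaging $15$ copies proves the bound. The same argument applies with suprema in place of averages.
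\end{proof}

The next corollary identifies the role of the exponent $2$ in \cite[Theorem~4]{LL}.

\begin{corollary}\label{cor:free}
Let $Q_\mu(\delta)<\infty$ for all $\delta>0$, and fix $\epsilon_0>0$.
\begin{itemize}
\item[(i)] Either $U_\mu\equiv\infty$, or $U_\mu(\epsilon)=o(\epsilon^{-2})$ as $\epsilon\to0$.
\item[(ii)] The ratio $U_\mu/Q_\mu$ is bounded on $(0,\epsilon_0]$ if and only if there are $p<2$ and $K<\infty$ such that
\[
Q_\mu(\delta)\le K(\epsilon/\delta)^p\,Q_\mu(\epsilon)\qquad(0<\delta\le\epsilon\le\epsilon_0).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $\mathcal I(\epsilon)=\int_0^\epsilon\sqrt{Q_\mu(\delta)}\dd\delta$, so that $\epsilon^2U_\mu(\epsilon)\asymp\mathcal I(\epsilon)^2$. This integral is either always infinite or tends to zero, which proves (i).

In (ii), sufficiency follows by integration. Conversely, a bounded ratio gives $\mathcal I(\epsilon)\le K_1\epsilon\sqrt{Q_\mu(\epsilon)}$ on $(0,\epsilon_0]$ for some $K_1$. Hence $(\log\mathcal I)'(\epsilon)\ge1/(K_1\epsilon)$ almost everywhere. Integrating,
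\[
\delta\sqrt{Q_\mu(\delta)}\le\mathcal I(\delta)\le(\delta/\epsilon)^{1/K_1}\mathcal I(\epsilon)\le K_1(\delta/\epsilon)^{1/K_1}\epsilon\sqrt{Q_\mu(\epsilon)}.
\]
This is the stated condition with $p=2-2/K_1$.
\end{proof}

\begin{remark}[Classical algorithms]
Suppose that a coin has a uniformly distributed probability of heads and can only be tossed. The classical analogue of $Q_\mu(\delta)$ is well known to be of order $\delta^{-2}$, so the integral diverges, although one toss is unbiased. Theorems~\ref{thm:universal} and~\ref{thm:average} therefore both fail classically.

On the other hand, a classical algorithm whose code can be run coherently is an estimator in our sense. By Corollary~\ref{cor:free}(i), any such unbiased algorithm with finite average variance and cost can be accelerated below the Monte Carlo rate. No higher moment of its running time is needed.
\end{remark}

\subsection{Worst-case Complexity}

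Call a problem \emph{totally bounded} if $\cX$ is totally bounded in the pseudometric
\[
d(x,y)=\|O_x-O_y\|+|F(x)-F(y)|.
\]
This holds, for example, whenever the oracle is finite-dimensional and $F$ is bounded.

\begin{theorem}\label{thm:worst}
For every totally bounded problem and every $\epsilon>0$, we have $U(\epsilon)\asymp\sup_\mu D_\mu(\epsilon)$, where the supremum is over finitely supported priors.
\end{theorem}

\begin{proof}
The lower bound follows from $U\ge U_\mu$ and Theorem~\ref{thm:average}. For the upper bound, put $\Lambda=2\sup_\mu U_\mu(\epsilon)$ and assume that it is finite. It suffices to show that $U(\epsilon)\le C\Lambda$.

\emph{Finite subsets.} Let $\cY\subseteq\cX$ be finite. Consider the estimators that are unbiased with finite cost and variance on $\cY$, and their vectors
\[
v(x)=\T(\cA,x)/\Lambda+\M(\cA,x)/\epsilon^2\qquad(x\in\cY).
\]
These vectors form a convex set, because estimators can be mixed at random. For every prior $\mu$ with support equal to $\cY$, the set contains a vector with $\int v\dd\mu\le2$.

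We claim that it contains a vector with all entries below $5$. Otherwise the separation theorem gives a probability measure $\nu$ on $\cY$ with $\int v\dd\nu\ge5$ throughout the set. The equal mixture $\mu$ of $\nu$ and the uniform measure then has $\int v\dd\mu\ge5/2$ throughout the set, a contradiction.

Apply Theorem~\ref{thm:universal} to the estimator just found. We obtain estimators $\cA_j$ for which
\[
\phi_j(x):=2^{-j}\,\T(\cA_j,x)/\Lambda+2^j\,\M(\cA_j,x)/\epsilon^2
\]
satisfies $\sum_j\phi_j\le C$ on $\cY$.

\emph{Passage to the limit.} Let $\Phi=\sup|F|<\infty$. Clip the output of $\cA_j$ to $[-\Phi,\Phi]$, and abort with output $0$ if it has not halted after $N_j=\lceil8^j\Lambda(1+\Phi^2/\epsilon^2)\rceil$ queries. On $\cY$, the probability of aborting is at most $C2^j\Lambda/N_j$. Hence $\phi_j$ grows by at most $C2^{-j}$ there, and $\sum_j\phi_j\le C$ still holds on $\cY$. By \eqref{eq:hybrid}, each $\phi_j$ is now bounded and Lipschitz on all of $(\cX,d)$, with constants independent of $\cY$.

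Take increasing finite sets $\cY_n$ with dense union, and denote the resulting functions by $\phi_j^{(n)}$. By the Arzel\`a--Ascoli theorem and a diagonal argument, along a subsequence $\phi_j^{(n)}$ converges uniformly to some $\phi_j^\infty$ for every $j$. Every finite partial sum of $\sum_j\phi_j^\infty$ is at most $C$ on a dense set, and hence everywhere.

For each $j$ separately, choose $n$ with $\sup|\phi_j^{(n)}-\phi_j^\infty|\le2^{-j}$ and keep the corresponding estimator. The resulting sequence satisfies $\sum_j\phi_j\le C$ on $\cX$. Proposition~\ref{prop:geom} gives an estimator that is unbiased everywhere, with cost at most $C\Lambda$ and variance at most $C\epsilon^2$. Averaging a constant number of copies completes the proof.
\end{proof}

\begin{remark}[The supremum must stay outside the integral]
Let the inputs be pairs $(k,\xi)$ with $k\ge1$ and $\xi\in\{0,1\}$, and let $F=2^{-k}\xi$. The oracle reveals $k$ and rotates a qubit by the angle $\frac\pi24^{-k}\xi$. The argument of Lemma~\ref{lem:bits} below gives $Q(\delta)\ge c\delta^{-2}$, so $D\equiv\infty$. Nevertheless $U(1)\le2$. Indeed, read $k$, and with probability $4^{-k}$ spend $4^k$ queries to learn $\xi$ and return $2^k\xi$; otherwise return $0$. The bound $U\le CD$ of Theorem~\ref{thm:average} therefore has no general converse.
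\end{remark}

\section{Applications}\label{sec:apps}

To apply the lower bound of Theorem~\ref{thm:average}, we need one prior that is hard at all accuracies simultaneously. The following lemma provides it in both applications.

\begin{lemma}\label{lem:bits}
Let the inputs be sequences $\xi=(\xi_k)_{k\ge0}$ of bits, with the uniform product prior $\mu$. Let $F(\xi)=\sum_kB_k\xi_k$, where $B_k\ge0$ and $\sum_kB_k<\infty$. Suppose that flipping $\xi_k$ changes the oracle by at most $4^{-k}$ in norm. Then
\[
Q_\mu(\delta)\ge4^k/16\qquad\text{whenever }0<\delta\le B_k/6.
\]
If $\sum_k2^kB_k=\infty$, then $U_\mu\equiv\infty$.
\end{lemma}

\begin{proof}
Take an estimator with average cost $T$ and average error at most $\delta^2$. Given the other bits, guess $\xi_k$ by rounding the output to the nearer possible value of $F$, and abort after $\lfloor8T\rfloor$ queries. By Markov's inequality, the guess fails with probability at most $1/8+4\delta^2/B_k^2<1/4$. For some value of the other bits, the two laws of the guess therefore differ by at least $1/2$ in total variation. Now \eqref{eq:hybrid} gives $8T\cdot4^{-k}\ge1/2$.

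A sum of distinct powers of two is at most twice its largest term. Hence $\sum_k2^k\one\{\delta\le B_k/6\}\le8\sqrt{Q_\mu(\delta)}$, and integration gives
\[
\sum_k2^k\min\{\epsilon,B_k/6\}\le8\int_0^\epsilon\sqrt{Q_\mu(\delta)}\dd\delta.
\]
Since $B_k\to0$, the left side diverges if $\sum_k2^kB_k$ does. Theorem~\ref{thm:average} then applies.
\end{proof}

\subsection{Unbiased Quantum-accelerated Multilevel Monte Carlo}

\begin{definition}
A \emph{profile} is a sequence $(b_\ell,\sigma_\ell,c_\ell)_{\ell\ge0}$ with $0<b_\ell\le\sigma_\ell$, positive integers $c_\ell$, and $\sum_\ell b_\ell<\infty$. A problem \emph{has this profile} if for each $\ell$ some circuit with at most $c_\ell$ queries has an output $\Delta_\ell$ such that, at every input,
\[
|\E_x\Delta_\ell|\le b_\ell,\qquad\E_x[\Delta_\ell^2]\le\sigma_\ell^2,\qquad F(x)=\sum_\ell\E_x\Delta_\ell.
\]
Write $Q^*$ and $U^*$ for the suprema of $Q$ and $U$ over all problems with the profile.
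\end{definition}

\begin{theorem}\label{thm:mlmc}
\begin{itemize}
\item[(i)] If $\sum_\ell\sqrt{b_\ell\sigma_\ell c_\ell}<\infty$, then $U^*(\epsilon)<\infty$ for all $\epsilon>0$. Otherwise some problem with the profile has $U\equiv\infty$.
\item[(ii)] Suppose that $b_\ell\asymp2^{-\alpha\ell}$ and $c_\ell\sigma_\ell\asymp2^{\nu\ell}(\ell+1)^{-a}$, with $\alpha,\nu>0$ and $a\ge0$. As $\epsilon\to0$,
\[
Q^*(\epsilon)\asymp\frac{\epsilon^{-1-\nu/\alpha}}{\log^a(1/\epsilon)},\qquad
U^*(\epsilon)\asymp\begin{cases}Q^*(\epsilon),&\nu<\alpha,\\ Q^*(\epsilon)\log^2(1/\epsilon),&\nu=\alpha,\ a>2.\end{cases}
\]
In all other cases $U^*\equiv\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $K_\ell=c_\ell\sigma_\ell/b_\ell\ge1$, so that the series in (i) is $\sum_\ell b_\ell\sqrt{K_\ell}$.

\emph{Sufficiency.} By Lemma~\ref{lem:known}, the single target $\E_x\Delta_\ell$ has worst-case complexity at most $CK_\ell(b_\ell/\delta)\log(2b_\ell/\delta)$ for $\delta<b_\ell$. Apply the worst-case bound of Theorem~\ref{thm:average} with $\epsilon=b_\ell$. It gives an unbiased estimator $Z_\ell$ of this target, with second moment at most $2b_\ell^2$ and cost at most $CK_\ell$.

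Return $\sum_\ell I_\ell Z_\ell/p_\ell$, where the $I_\ell$ are independent Bernoulli variables with means $p_\ell=\min\{1,b_\ell/\sqrt{K_\ell}\}$. Both $\sum_\ell p_\ell$ and $\sum_\ell\E|Z_\ell|$ are finite, so this is a well-defined unbiased estimator. Its variance is at most $2\sum_\ell(b_\ell^2+b_\ell\sqrt{K_\ell})$, and its cost is at most $1+C\sum_\ell b_\ell\sqrt{K_\ell}$.

\emph{Necessity.} Set
\[
k(\ell)=\lfloor\log_4K_\ell\rfloor,\qquad\theta_\ell=\frac{\arcsin(b_\ell/\sigma_\ell)}{2c_\ell}\le\frac1{K_\ell}\le4^{-k(\ell)}.
\]
Let $O_\xi$ be the direct sum over $\ell$ of the plane rotations by the angles $\xi_{k(\ell)}\theta_\ell$. To sample $\Delta_\ell$, apply block $\ell$ to $(|0\rangle+|1\rangle)/\sqrt2$ a total of $c_\ell$ times and measure. Return $\sigma_\ell$ on outcome $1$ and $-\sigma_\ell$ on outcome $0$. The mean is $\sigma_\ell\sin(2c_\ell\theta_\ell\xi_{k(\ell)})=b_\ell\xi_{k(\ell)}$, so the problem has the required profile. Lemma~\ref{lem:bits} applies with $B_k=\sum_{\ell:k(\ell)=k}b_\ell$, and
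\[
\sum_k2^kB_k\ge\frac12\sum_\ell b_\ell\sqrt{K_\ell}.
\]
This proves (i).

\emph{Rates.} For small $\delta$, let $L$ be the least index with $\sum_{\ell>L}b_\ell\le\delta/2$. Then $2^{-\alpha L}\asymp\delta$. Use Lemma~\ref{lem:known} to estimate each level $\ell\le L$ with root-mean-square error $\delta/(4(L-\ell+1)^2)$. The total root-mean-square error is at most $\delta$, and the cost is at most
\[
1+\frac C\delta\sum_{\ell\le L}c_\ell\sigma_\ell(L-\ell+1)^3\le\frac{C\,\delta^{-1-\nu/\alpha}}{\log^a(1/\delta)}.
\]
For the problem constructed above, take the largest $\ell$ with $b_\ell\ge6\delta$. Lemma~\ref{lem:bits} gives $Q_\mu(\delta)\ge K_\ell/64$, which has the same order. Substituting these two bounds into Theorem~\ref{thm:average} gives the assertions about $U^*$.
\end{proof}

\begin{remark}
The setting of \cite[Theorem~5]{LL} with $\alpha\ge\beta/2$ corresponds to $b_\ell=2^{-\alpha\ell}$, $\sigma_\ell=2^{-\beta\ell/2}$ and $c_\ell=\lceil2^{\gamma\ell}\rceil$. The series then converges exactly when $\beta+2\alpha>2\gamma$. For $\nu=\alpha$ and $0<a\le2$, part (ii) gives problems that can be solved faster than the Monte Carlo rate and yet have $U\equiv\infty$. The usual classical sufficient condition is $\sum_\ell\sigma_\ell\sqrt{c_\ell}<\infty$ \cite{RG,Vihola}. Quantum access replaces $\sigma_\ell$ by $\sqrt{b_\ell\sigma_\ell}$, and no further gain is possible.
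\end{remark}

\subsection{Heavy-tailed Distributions and Uncapped Payoffs}

Let $H:(0,\infty)\to[0,1]$ be nonincreasing and integrable. The inputs are now all quantum samplers, acting on a register for rational numbers and a workspace, whose output $X$ satisfies $\PP[|X|>t]\le H(t)$ for all $t>0$. The target is $\E X$.

\begin{theorem}\label{thm:heavy}
For this problem, $U(\epsilon)<\infty$ if and only if
\[
\int_0^\infty H(t)^{3/4}\dd t<\infty.
\]
For $H(t)=\min\{1,t^{-\kappa}\}$ with $\kappa>1$, the condition is $\kappa>4/3$. If $4/3<\kappa<2$, then $U(\epsilon)\asymp\epsilon^{-\kappa/(2\kappa-2)}$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Put $\Delta_0=X\one\{|X|\le1\}$ and $\Delta_\ell=X\one\{2^{\ell-1}<|X|\le2^\ell\}$ for $\ell\ge1$. Let $g_0=1$ and $g_\ell=H(2^{\ell-1})$, and omit the levels with $g_\ell=0$. The problem has the profile
\[
b_\ell=2^\ell g_\ell,\qquad\sigma_\ell=2^\ell\sqrt{g_\ell},\qquad c_\ell=1.
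\]
The series of Theorem~\ref{thm:mlmc} is $\sum_\ell2^\ell g_\ell^{3/4}\le1+4\int_0^\infty H(t)^{3/4}\dd t$.

\emph{Necessity.} Let $q_k=16^{-k-1}$, and let $v_k$ be the length of the interval $\{t>0:H(t)\ge2q_k\}$. Choose a rational $z_k\in[v_k/2,v_k]$. Take orthonormal vectors $|0\rangle,|*\rangle,|e_0\rangle,|e_1\rangle,\dots$, where $|*\rangle$ carries the value $0$ and $|e_k\rangle$ carries the value $z_k$. Define
\[
|\psi_\xi\rangle=\Big(1-\sum_k\xi_kq_k\Big)^{1/2}|*\rangle+\sum_k\xi_k\sqrt{q_k}\,|e_k\rangle,\qquad
|u_\xi\rangle=|0\rangle-|\psi_\xi\rangle,\qquad O_\xi=I-|u_\xi\rangle\langle u_\xi|.
\]
Since $\|u_\xi\|^2=2$, the operator $O_\xi$ is a reflection, and it maps $|0\rangle$ to $|\psi_\xi\rangle$.

This sampler is admissible. Indeed, if $k$ is the least index with $z_k>t$, then $\PP[|X|>t]\le2q_k\le H(t)$; if there is no such index, the probability is zero. The mean is $\sum_kB_k\xi_k$ with $B_k=z_kq_k$, and $\sum_kB_k\le\int H<\infty$.

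Flipping $\xi_k$ moves $u_\xi$ by at most $\sqrt{2q_k}$. It therefore moves $O_\xi$ by at most $2\sqrt2\cdot\sqrt{2q_k}=4^{-k}$, and Lemma~\ref{lem:bits} applies. When $H(t)>0$, the largest $q_k$ not exceeding $H(t)/2$ is at least $H(t)/32$. Consequently,
\[
\sum_k2^kB_k\ge\frac14\sum_kv_kq_k^{3/4}=\frac14\int_0^\infty\sum_kq_k^{3/4}\one\{H(t)\ge2q_k\}\dd t\ge c\int_0^\infty H(t)^{3/4}\dd t.
\]
Divergence of the integral thus implies $U\equiv\infty$.

\emph{Power laws.} The upper bound is Theorem~\ref{thm:mlmc}(ii) with $\alpha=\kappa-1$, $\nu=1-\kappa/2$ and $a=0$. For the lower bound, note that $B_k\asymp q_k^{1-1/\kappa}$. The largest $k$ with $B_k\ge6\epsilon$ has $4^k\asymp\epsilon^{-\kappa/(2\kappa-2)}$, and $U(\epsilon)\ge Q_\mu(\epsilon)\ge4^k/16$.
\end{proof}

\begin{corollary}
Let $p>1$. Over the class of samplers with $\E|X|^p\le1$, the mean has an unbiased estimator of bounded variance and cost if and only if $p>4/3$.
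\end{corollary}

\begin{proof}
For $p>4/3$, apply Markov's inequality and Theorem~\ref{thm:heavy}. For $p\le4/3$, take $H(t)=c\min\{1,(t\log(e+t))^{-4/3}\}$. If $c$ is small, this tail bound implies $\E|X|^{4/3}\le1$, and hence $\E|X|^p\le1$. However, $H^{3/4}$ is not integrable.
\end{proof}

For $p<2$, no such estimator exists with classical samples, since averaging it would contradict the lower bound $\Omega(\epsilon^{-p/(p-1)})$ of \cite[Theorem~6]{BSW}. In the range $4/3<p<2$ the task thus has finite quantum cost and infinite classical cost. The unbiased quantum estimator of \cite{Luo} covers every $p\in(1,2]$ and vector-valued means, and it controls the $p$-th moment of the error. The corollary determines, for scalar variables with a bounded raw moment, when the variance can be controlled instead.

The financial example of \cite{LL} uses a capped payoff under a Student's $t$-distribution. Without the cap, a Lipschitz payoff has tail $\mathcal O(t^{-\kappa})$, where $\kappa$ is the number of degrees of freedom. Given a quantum sampler for the payoff, Theorem~\ref{thm:heavy} allows the cap to be removed for $\kappa>4/3$, even when the payoff has infinite variance.

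\section{Summary and Discussion}\label{sec:summary}

In the quantum query model, geometric debiasing with independent runs is optimal up to absolute constants, provided that the sequence of biased estimators is chosen well. The cost of unbiased estimation is therefore determined by the cost of biased estimation at all finer accuracies. This reduces lower bounds for unbiased estimators, with arbitrary adaptive stopping, to ordinary query lower bounds. Two instances of the reduction gave exact criteria for QA-MLMC and for heavy-tailed means.

\paragraph{\textbf{\textsf{Limitations and future directions}}}
The results count queries and do not bound gates or memory. The absolute constants are large, because the inequalities \eqref{eq:bases} leave little room, and we have not optimized them. Theorem~\ref{thm:worst} assumes total boundedness, whereas the other results do not. Finally, the impossibility statements of Section~\ref{sec:apps} concern the full class of problems with a given profile or tail bound. An algorithm that exploits more structure, such as access to the potential of a Gibbs distribution, may do better on a subclass. Theorem~\ref{thm:average} applies to such a subclass as well, and what remains is to determine its biased complexity.

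\begin{thebibliography}{99}\small
\bibitem{Ambainis} A.~Ambainis. Variable time amplitude amplification and a faster quantum algorithm for solving systems of linear equations. arXiv:1010.4458, 2010.
\bibitem{AGK} A.~Ambainis, A.~Gily\'en, and M.~Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.
\bibitem{AKV} A.~Ambainis, M.~Kokainis, and J.~Vihrovs. Improved algorithm and lower bound for variable time quantum search. In \emph{TQC}, 2023.
\bibitem{An} D.~An, N.~Linden, J.-P.~Liu, A.~Montanaro, C.~Shao, and J.~Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. \emph{Quantum}, 5:481, 2021.
\bibitem{vACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini. Quantum tomography using state-preparation unitaries. arXiv:2207.08800, 2022.
\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.}, 26(5), 1997.
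\bibitem{BSW} J.~Blanchet, M.~Szegedy, and G.~Wang. Quadratic speed-up in infinite variance quantum Monte Carlo. arXiv:2401.07497, 2024.
\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschr.\ Phys.}, 46, 1998.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp.\ Math.}, 305, 2002.
\bibitem{CGJ} S.~Chakraborty, A.~Gily\'en, and S.~Jeffery. The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation. arXiv:1804.01973, 2018.
\bibitem{CH} A.~Cornelissen and Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. In \emph{SODA}, 2023.
\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
\bibitem{Hamoudi} Y.~Hamoudi. Quantum sub-Gaussian mean estimator. In \emph{ESA}, 2021.
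\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum Chebyshev's inequality and applications. arXiv:1807.06456, 2018.
\bibitem{Heinrich} S.~Heinrich. Quantum summation with an application to integration. \emph{J.\ Complexity}, 18(1), 2002.
\bibitem{HMW} P.~H{\o}yer, M.~Mosca, and R.~de Wolf. Quantum search on bounded-error inputs. In \emph{ICALP}, 2003.
\bibitem{Kahale} N.~Kahal\'e. Optimal unbiased estimators via convex hulls. arXiv:1909.02876, 2019.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, 2023. arXiv:2208.07544.
\bibitem{LL} X.~Li and J.-P.~Liu. Quantum algorithms for Gibbs expectation of non-log-concave and heavy-tailed distributions. arXiv:2604.00656, 2026.
\bibitem{JLiu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
\bibitem{Luo} B.~Luo, C.~Liu, J.~Allcock, S.~Zhang, and J.~C.~S.~Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.
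\bibitem{McLeish} D.~McLeish. A general method for debiasing a Monte Carlo estimator. arXiv:1005.2228, 2010.
\bibitem{Montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc.\ R.\ Soc.\ A}, 471, 2015.
\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper.\ Res.}, 63(5), 2015.
\bibitem{SZ} A.~Sidford and C.~Zhang. Quantum speedups for stochastic optimization. In \emph{NeurIPS}, 2023.
\bibitem{SWB} Y.~Sun, G.~Wang, and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
\bibitem{Vihola} M.~Vihola. Unbiased estimators and multilevel Monte Carlo. \emph{Oper.\ Res.}, 66(2), 2018.
\end{thebibliography}

\section*{Appendix A: Mean-square Bounds for Quantum Mean Estimation}
\addcontentsline{toc}{section}{Appendix A: Mean-square Bounds for Quantum Mean Estimation}

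We use two published results.
\begin{itemize}
\item \emph{Amplitude estimation} \cite[Theorem~12]{BHMT}. For an event of probability $p$, a procedure with $\mathcal O(N)$ calls returns $\hat p\in[0,1]$ such that $|\hat p-p|\le2\pi\sqrt p/N+\pi^2/N^2$ with probability at least $8/\pi^2$.
\item \emph{Mean estimation} \cite[Theorem~1.1]{KO}. For a variable $Y$ with finite range, a procedure with $\mathcal O(n)$ calls returns $\hat y$ such that $|\hat y-\E Y|\le\sqrt{\Var Y}/n$ with probability at least $2/3$. The sampler may leave arbitrary garbage.
\end{itemize}
In both cases, the median of $\mathcal O(\log(1/\eta))$ runs has failure probability at most $\eta$.

\begin{proof}[Proof of Lemma~\ref{lem:qme}]
As in \cite{Hamoudi}, we first find a truncation level by quantum maximum finding \cite{DH} and then estimate the truncated mean scale by scale. Write $s^2=\E[Y^2]$ and $q(R)=\PP[|Y|>R]$.

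\emph{Finding the level.} Start with $R=0$ and perform $K=\lceil32\log n\rceil$ rounds. In each round, take $k=0$ with probability $1/2$, and otherwise take $k$ uniform in $\{0,\dots,n-1\}$. Apply $k$ Grover iterations for the event $\{|Y|>R\}$ to $V|0\rangle$. Measure $Y$, and replace $R$ by $R'=\max\{R,|Y|\}$.

Let $\sin^2\theta=q(R)$. Given $k$, the event occurs with probability $\sin^2((2k+1)\theta)\le4n^2q(R)$. When it occurs, the measured value has the law of $Y$ conditioned on $|Y|>R$. A round therefore increases $\E[R^2]$ by at most $4n^2s^2$.

If $q(R)\ge n^{-2}$, the event occurs with probability at least $1/8$. For $q(R)\ge1/2$ this follows from the choice $k=0$. Otherwise $\sin2\theta\ge1/n$, and the identity of \cite{BBHT} gives
\[
\frac1n\sum_{k=0}^{n-1}\sin^2((2k+1)\theta)=\frac12-\frac{\sin4n\theta}{4n\sin2\theta}\ge\frac14.
\]
Given the event, the mean of $q(R')$ is at most $q(R)/2$. Indeed, of two independent draws from the conditional law, the first exceeds the second in absolute value with probability at most $1/2$. In all cases, then, $\E[q(R')\mid R]\le\frac{15}{16}q(R)+\frac1{16}n^{-2}$. After $K$ rounds,
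\begin{equation}\label{eq:R}
\E[q(R)]\le2n^{-2},\qquad\E[R^2]\le4Kn^2s^2.
\end{equation}

\emph{Estimating the digits.} If $R=0$, return $0$; the error is then at most $s\sqrt{q(R)}$. Otherwise put $d_0=\lceil3\log_2n\rceil$ and $N=nd_0$. On the event $|Y|\le R$, fix a binary expansion $|Y|/R=\sum_{d\ge1}2^{-d}\beta_d$, and let
\[
p_d^\pm=\PP[0<\pm Y\le R,\ \beta_d=1]\le4^ds^2/R^2.
\]
By Cauchy--Schwarz,
\[
\Big|\E Y-R\sum_{d\le d_0}2^{-d}(p_d^+-p_d^-)\Big|\le s\sqrt{q(R)}+Rn^{-3}.
\]
Estimate these $2d_0$ probabilities by amplitude estimation with parameter $N$. Take medians of $\mathcal O(\log n)$ runs, so that all the error bounds hold except with probability $n^{-6}$. Return the displayed weighted sum with the estimates substituted.

When all the bounds hold, the substitution changes the sum by at most $4\pi s/n+2\pi^2R/N^2$. It never changes the sum by more than $2R$. By \eqref{eq:R}, the mean-squared error is at most
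\[
C\Big(s^2\,\E[q(R)]+\frac{s^2}{n^2}+\E[R^2]\big(n^{-6}+N^{-4}\big)\Big)\le\frac{Cs^2}{n^2}.
\]
The number of calls is $\mathcal O(Kn+d_0N\log n)=\mathcal O(n\log^3n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
We use the median-and-clip argument of \cite{BSW,SWB}. If $\delta\ge b$, return $0$. Otherwise replace $Y$ by $0$ when $|Y|>8\sigma^2/\delta$, and round it toward zero to a multiple of $\delta/8$. The new variable has finite range and second moment at most $\sigma^2$, and its mean is within $\delta/4$ of $\E Y$.

Apply the mean estimation theorem with $n=\lceil4\sigma/\delta\rceil$, and take the median of $\mathcal O(\log(2b/\delta))$ runs. The result is within $\delta/2$ of $\E Y$ except with probability $\delta^2/(8b^2)$. After clipping to $[-b,b]$, the mean-squared error is at most $\delta^2/4+4b^2\cdot\delta^2/(8b^2)\le\delta^2$.
\end{proof}

\end{document}
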